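# A short validity proof for lifted tangent inequalities

Claude

*Autonomous unpublished manuscript*

Global solvers for mixed-integer nonlinear programming obtain lower bounds by replacing nonconvex terms with linear inequalities. Products of variables are among the most common such terms. Their classical relaxation, due to McCormick [5], uses only the bounds on the factors, although a solver often knows tighter bounds on the product itself. This leads to the set

$$M_n=\Big\{x\in\mathbb R^{n+1}:\ x_{n+1}=\prod_{i\in N}x_i,\quad \ell_i\le x_i\le u_i\ \ \forall i\in N,\quad L\le x_{n+1}\le U\Big\},$$

where $N=\{1,\dots,n\}$. Throughout, $0\le \ell_i<u_i<+\infty$ for $i\in N$ and $\prod_{i\in N}\ell_i\le L<U\le\prod_{i\in N}u_i$. Let $LC_n$ and $UC_n$ be the sets of points of the box $\prod_{i\in N}[\ell_i,u_i]$ whose coordinates have product $L$ and $U$, respectively.

Belotti, Miller, and Namazifar [3, 4] introduced the following inequalities for $M_n$. Suppose $L>0$ and fix $x^\star\in LC_n$. Define

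$$a_i=\prod_{j\in N\setminus\{i\}}x_j^\star=\frac{L}{x_i^\star},\qquad \alpha(x)=\sum_{i\in N}a_i(x_i-x_i^\star),$$

and, for $t\ge1$,

$$\hat x_i(t)=\min\{u_i,\,tx_i^\star\},\qquad \xi(t)=\prod_{i\in N}\hat x_i(t).$$

The function $\xi$ is continuous, with $\xi(1)=L$ and $\xi(T)=\prod_{i\in N}u_i\ge U$ at $T=\max_{i\in N}u_i/x_i^\star$. Hence there is a smallest $\hat t\in(1,T]$ with $\xi(\hat t)=U$. Write $\hat x=\hat x(\hat t)$. The *lifted tangent inequality* (LTI) at $x^\star$ is

$$\alpha(x)+b\,(x_{n+1}-L)\ge0 \tag{1}$$

with coefficient

$$b=\bar b:=-\frac{\alpha(\hat x)}{U-L}.$$

The main result of [4], its Theorem 1, is that (1) is valid for $M_n$ for every $b\ge\bar b$. The condition $L>0$ is implicit in that statement. If $L=0$, then some $x_j^\star$ vanishes, so $\xi\equiv0$ and neither $\hat t$ nor $\bar b$ is defined.

This note proves the theorem for all $n$, using only the arithmetic-geometric mean (AM-GM) inequality. The idea is to move a single variable, one whose upper bound does not truncate $\hat x$, and to let it leave the box. Section 1 illustrates this for two factors. Section 2 gives the proof and does not depend on Section 1. Section 3 applies the same argument to points of $UC_n$.

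## 1. Validity for $M_2$

Most earlier work concerns two factors. Belotti et al. [3, 4] derive the bilinear LTI by a tangency argument and observe that it is a disjunctive cut for $x_3=L\vee x_3=U$. Nguyen et al. [6] convexify bounded bivariate monomials by lifting and projection. Anstreicher et al. [1] use the LTIs to describe the convex hull of $M_2$ by second-order cone constraints, each applying on a region of the box.

For $n=2$, our argument reduces to an identity. Number the variables so that $T=u_2/x_2^\star$, which gives $\hat x_2=\hat t x_2^\star$. Fix $x_1>0$ and substitute $x_2=x_3/x_1$. The left-hand side of the LTI is then affine in $x_3$. Evaluating it at $x_3=L=x_1^\star x_2^\star$ and at $x_3=U=\hat x_1\hat x_2$, and interpolating with $\lambda=(x_3-L)/(U-L)$, gives

$$\alpha(x)+\bar b(x_3-L)=\frac{x_2^\star}{x_1}\Big[(1-\lambda)(x_1-x_1^\star)^2+\lambda\,(\hat x_1-x_1)(\hat t x_1^\star-x_1)\Big].$$

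On $M_2$ we have $0\le\lambda\le1$. The product $(\hat x_1-x_1)(\hat t x_1^\star-x_1)$ is a square if $\hat x_1=\hat t x_1^\star$. Otherwise $x_1\le u_1=\hat x_1<\hat t x_1^\star$, and both factors are nonnegative. The LTI is therefore valid, and the bounds on $x_2$ were never needed.

## 2. Validity for $M_n$

For general $n$, the theorem is stated in [4] without proof. Belotti [2, Lemma 3] proves a conic inequality for bounded monomials on the whole nonnegative orthant, using the concavity of a root function. Together with AM-GM, it covers the case where $\hat x$ is a multiple of $x^\star$. The remaining difficulty is that any number of coordinates of $\hat x(t)$, up to $n-1$, may be truncated before $t$ reaches $\hat t$.

A product is affine along each coordinate direction. This standard fact also underlies the vertex description of multilinear envelopes (see Rikun [7]), and we use it to reduce validity to the two levels $L$ and $U$. The reduction cannot in general be carried out inside $M_n$. For instance, with box $[1,3]^2$, $L=2$, and $U=6$, the point $(1,3,3)$ is an extreme point of the convex hull of $M_2$ that lies on neither level. We therefore drop the bounds on one variable.

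**Theorem 1** (Belotti, Miller, and Namazifar). *Let $L>0$ and $x^\star\in LC_n$. Then (1) is valid for $M_n$ for every $b\ge\bar b$.*

*Proof.* Choose $k\in N$ with $u_k/x_k^\star=T$. Since $\hat t\le T$, we have $\hat x_k(t)=tx_k^\star$ for $1\le t\le\hat t$.

Let $x\in M_n$. Its coordinates are positive because $x_{n+1}\ge L>0$. For $t\in\{1,\hat t\}$, let $z(t)$ be the vector $(x_1,\dots,x_n)$ with $x_k$ multiplied by $\xi(t)/x_{n+1}$, so that its coordinates have product $\xi(t)$. Writing $z=z(t)$ and $y=\hat x(t)$, we have

$$\frac{z_i-y_i}{x_i^\star}\ \ge\ t\,\frac{z_i-y_i}{y_i}\qquad\forall i\in N. \tag{2}$$

Indeed, equality holds if $y_i=tx_i^\star$. Otherwise $i\ne k$ and $y_i=u_i<tx_i^\star$, so that $z_i-y_i=x_i-u_i\le0$ and $1/x_i^\star<t/y_i$.

The positive numbers $z_i/y_i$ have product $1$, so by AM-GM their sum is at least $n$. Summing (2) and multiplying by $L$ gives

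$$\alpha(z(t))-\alpha(\hat x(t))\ \ge\ Lt\Big(\sum_{i\in N}\frac{z_i}{y_i}-n\Big)\ \ge\ 0. \tag{3}$$

Let $\lambda=(x_{n+1}-L)/(U-L)\in[0,1]$. Since $x_{n+1}=(1-\lambda)L+\lambda U$, we have $(x_1,\dots,x_n)=(1-\lambda)z(1)+\lambda z(\hat t)$. As $\alpha$ is affine and $\hat x(1)=x^\star$, inequality (3) yields

$$\alpha(x)\ \ge\ (1-\lambda)\,\alpha(x^\star)+\lambda\,\alpha(\hat x)\ =\ -\bar b\,(x_{n+1}-L).$$

This is (1) for $b=\bar b$. Larger values of $b$ follow from $x_{n+1}\ge L$. ∎

The coefficient $\bar b$ is best possible, because $(\hat x,U)$ belongs to $M_n$ and violates (1) whenever $b<\bar b$. The unlifted tangent inequality, Lemma 1 of [4], is not assumed: it is (1) with $b=0\ge \bar b$. The additional bound-tightening assumptions of [4] are not needed either.

## 3. Lifting from $UC_n$

It is remarked in [4], without details, that the construction can also start on the upper level. We give a precise version, in which $L=0$ is allowed.

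Fix $x^\star\in UC_n$, and define $\alpha$ as before, now with $a_i=U/x_i^\star$. For $0\le t\le1$, let

$$\check x_i(t)=\max\{\ell_i,\,tx_i^\star\},\qquad \eta(t)=\prod_{i\in N}\check x_i(t).$$

Choose $k$ minimizing $\ell_k/x_k^\star$. Then $\eta(\ell_k/x_k^\star)=\prod_{i\in N}\ell_i\le L$ and $\eta(1)=U$. Hence there is a largest $\check t\in[\ell_k/x_k^\star,1)$ with $\eta(\check t)=L$. Write $\check x=\check x(\check t)$, and note that $\check x_k(t)=tx_k^\star$ for $\check t\le t\le1$.

**Theorem 2.** *Let $L\ge0$ and $x^\star\in UC_n$. The inequality*

$$\alpha(x)+b\,(x_{n+1}-U)\ge0 \tag{4}$$

*is valid for $M_n$ if and only if $b\le\alpha(\check x)/(U-L)$.*

*Proof.* Necessity follows by evaluating (4) at $(\check x,L)\in M_n$. For sufficiency, let $x\in M_n$ and $\lambda=(x_{n+1}-L)/(U-L)$. As $x_{n+1}\le U$, it is enough to show that

$$\alpha(x)\ge(1-\lambda)\,\alpha(\check x). \tag{5}$$

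If $L=0$, then $\check t=0$, $\ell_k=0$, and $\check x=(\ell_1,\dots,\ell_n)$. In particular, if $x_{n+1}=0$, then $\lambda=0$ and (5) follows from the bounds $x_i\ge\ell_i$. So assume $x_{n+1}>0$.

For $t\in\{\check t,1\}$, let $z(t)$ be the vector $(x_1,\dots,x_n)$ with $x_k$ multiplied by $\eta(t)/x_{n+1}$. We claim that $\alpha(z(t))\ge\alpha(\check x(t))$. For $t=0$, this holds because $z_i(0)\ge\ell_i$ for all $i$. For $t>0$, inequality (2) holds with $z=z(t)$ and $y=\check x(t)$: either $y_i=tx_i^\star$, or else $i\ne k$, $z_i-y_i=x_i-\ell_i\ge0$, and $1/x_i^\star>t/y_i$. Summing and applying AM-GM as in (3) proves the claim.

Finally, $(x_1,\dots,x_n)=(1-\lambda)z(\check t)+\lambda z(1)$ and $\alpha(\check x(1))=\alpha(x^\star)=0$, which gives (5). ∎

## 4. Concluding Remarks

The proof of Theorem 1 consists of one termwise comparison, AM-GM, and one convex combination. It needs no formula for $\hat t$, no analysis of the breakpoints of $\xi$, and no concavity or extreme-point argument. It treats validity only; the description of the convex hull of $M_2$ quoted in [4] is a separate result.

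The inequalities, the statement of Theorem 1, and the disjunctive view of the bilinear case are due to Belotti, Miller, and Namazifar. Inequality (2) is the familiar optimality condition for allocation problems with capacities. The contribution here is the reduction along one untruncated coordinate whose bounds are dropped, which we have not seen used for these inequalities. We were unable to consult the full text of [3] or the unpublished manuscript cited in [4], so our comparison with earlier arguments does not extend to any proof they may contain.
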